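\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PC}{P_{\mathcal{I}_1\cap\mathcal{I}_2}^c(E)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\defect}{def}

\title{On the Chv\'atal rank of the intersection of two\\ cardinality constrained matroid polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matroid and an increasing sequence $c$ of natural numbers, the cardinality constrained matroid polytope is the convex hull of the independent sets whose cardinalities occur in $c$. Maurras and Stephan~\cite{MS} described this polytope by linear inequalities and asked whether the intersection of two such polytopes is integral, as it is in Edmonds' theorem. Fujishige and Ma{\ss}berg~\cite{FM} showed that it need not be. We determine how badly integrality can fail in terms of the Chv\'atal rank. For every large $n$, a counting argument yields a graphic matroid and a partition matroid on $n$ elements for which the intersection has Chv\'atal rank $\Omega(n^2)$ when only the cardinality $\lfloor n/2\rfloor$ is forbidden. No polytope in the unit cube has a rank of larger order. The bound survives the addition of any valid inequalities with integer coefficients of absolute value at most $2^{\gamma n}$, where $\gamma>0$ is an absolute constant. This is best possible up to the value of $\gamma$, since for any two matroids and any $c$ the integer hull can be described with integer coefficients of absolute value at most $3^n$.
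\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements. For $F\subseteq E$ and $x\in\mathbb{R}^E$, we denote the incidence vector of $F$ by $\chi^F$ and write $x(F):=\sum_{e\in F}x_e$. All matroids in this paper are loopless. A matroid on $E$ is \emph{graphic} if its independent sets are the forests of a graph with edge set $E$. It is a \emph{partition matroid} if independence is defined by an upper bound on the number of elements taken from each class of a partition of $E$.

A \emph{cardinality sequence} is a sequence $c=(c_1,\dots,c_m)$ of integers with $0\le c_1<\dots<c_m$. With an independence system $(E,\cI)$ and such a sequence one associates the polytope
\[
P_{\cI}^c(E):=\conv\{\chi^I : I\in\cI,\ |I|\in\{c_1,\dots,c_m\}\}.
\]
For $\cI=2^E$, a linear description is due to Maurras~\cite{Maurras} and Camion and Maurras~\cite{CM}, and independently to Gr\"otschel~\cite{Groetschel}. Maurras and Stephan~\cite{MS} extended it to all matroids. If $(E,\cI)$ is a matroid with rank function $r$, $m\ge2$, and $c_m\le r(E)$, then $P_{\cI}^c(E)$ is the solution set of
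\begin{equation}\label{eq:MS}
\begin{array}{ll}
x\ge 0,\quad c_1\le x(E)\le c_m,\quad x(F)\le r(F) & (F\subseteq E),\\[1mm]
\multicolumn{2}{l}{(c_{p+1}-r(F))\,x(F)-(r(F)-c_p)\,x(E\setminus F)\le c_p\,(c_{p+1}-r(F))}\\
 & (F\subseteq E,\ c_p<r(F)<c_{p+1}).
\end{array}
\end{equation}
Members of $c$ that exceed $r(E)$ have no effect on the polytope and can be dropped before \eqref{eq:MS} is applied.

Now let $M_1=(E,\cI_1)$ and $M_2=(E,\cI_2)$ be two matroids. We call a set \emph{feasible} if it belongs to $\cI_1\cap\cI_2$ and its cardinality occurs in $c$, and we put
\[
P^c:=\PC,\qquad R^c:=P_{\cI_1}^c(E)\cap P_{\cI_2}^c(E).
\]
If no cardinality is forbidden, then $P^c=R^c$ by the matroid intersection theorem of Edmonds~\cite{Edmonds}. For every $c$, one can optimize over $P^c$ in polynomial time. This led Maurras and Stephan to close their paper with the question whether $P^c=R^c$ always holds. Maurras, Spiegelberg, and Stephan~\cite{MSS} conjectured the corresponding statement for polymatroids. Fujishige and Ma{\ss}berg~\cite{FM} refuted it by means of their theory of dual consistent systems. For bipartite matchings they also gave additional inequalities that restore dual consistency. One may therefore still hope that $R^c$ is close to $P^c$, in the sense that some further combinatorial inequalities and a few rounding steps lead from one to the other. We show that this is not the case.

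A \emph{formulation} of $P^c$ is a rational polytope $R\subseteq[0,1]^E$ whose integer points are the incidence vectors of the feasible sets. We say that a polytope has \emph{coefficients at most $U$} if it is the solution set of inequalities $ux\le\delta$ with $u\in\mathbb{Z}^E$ and $\|u\|_\infty\le U$. There is no restriction on the number of inequalities or on their right hand sides. For instance, $R^c$ is a formulation, and system \eqref{eq:MS} has coefficients at most $n$.

The \emph{Chv\'atal closure} $R'$ of $R$ consists of the points that satisfy $ux\le\lfloor\delta\rfloor$ whenever $u\in\mathbb{Z}^E$ and $ux\le\delta$ is valid for $R$. Set $R^{(0)}:=R$ and $R^{(t+1)}:=(R^{(t)})'$. The \emph{Chv\'atal rank} of $R$ is the least $t$ such that $R^{(t)}$ is the convex hull of the integer points of $R$ (see~\cite{Chvatal}). For polytopes in $[0,1]^n$, Eisenbrand and Schulz~\cite{ES} bounded the rank by $O(n^2\log n)$, and Del Pia~\cite{DelPia} recently improved this to $O(n^2)$. Rothvo{\ss} and Sanit\`a~\cite{RS} attained the order $n^2$ by adding a fractional vertex to a semi-random knapsack polytope.

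We prove that $R^c$ attains this order, too. Let $c$ be any sequence with two consecutive members $k$ and $\ell\ge k+2$, where $k$ is large, and let $n\ge k+\ell$. Then there are a graphic matroid and a partition matroid on $n$ elements such that
\begin{center}
\emph{every formulation of $P^c$ with coefficients at most $2^{\gamma k}$\\ has Chv\'atal rank at least $\gamma k^2$,}
\end{center}
where $\gamma>0$ is an absolute constant. In particular, forbidding the single cardinality $\lfloor n/2\rfloor$ can raise the rank of $R^c$ from $0$ to $\Theta(n^2)$. The matroids depend on a string of bits. All but an exponentially small fraction of the strings work, but we do not exhibit one.

The result implies that a complete description of $P^c$ can require exponentially large coefficients. It is considerably stronger than this. One closure may multiply the coefficients by $n$, so a bound $2^{\Omega(n)}$ on them yields only the rank $\Omega(n/\log n)$ by the argument of Benchetrit, Fiorini, Huynh, and Weltge~\cite[Section 2.3]{BFHW}.

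Two ideas of the proof are taken from Rothvo{\ss} and Sanit\`a~\cite{RS}. The first is to follow a point along a ray through the closures. The second is to slow it down by a random normal vector that short integer vectors approximate badly. In a knapsack problem this vector can be prescribed freely, whereas here it has to be forced by two matroids on linearly many elements and by one gap in $c$. We generate it by a sparse recurrence, and we enforce each equation of the recurrence by a copy of $K_4$. A recurrence of a similar kind, without random choices, is used in \cite[Proposition 7]{BFHW} to obtain large coefficients.

Section 2 contains the proofs. We first study the recurrence, then construct the matroids, and then derive the lower bound. At the end of the section we show that $P^c$ always has coefficients at most $3^n$. In Section 3 we discuss the hypotheses and some remaining questions.

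\section{Polyhedral analysis of $\PC$}

The precise form of the lower bound is as follows. The constants have not been optimized.

\begin{Theorem}\label{T:main}
Let $k,\ell,n$ be integers with $\ell\ge k+2$, $n\ge k+\ell$, and $K:=\lfloor (k-17)/2000\rfloor>48$. There are a graphic matroid $M_1$ and a partition matroid $M_2$ on a set $E$ of $n$ elements with the following property. If $k$ and $\ell$ are consecutive members of the cardinality sequence $c$, then every formulation of $P^c$ with coefficients at most $2^{11K}$ has Chv\'atal rank greater than $K(K-48)/6$.
\end{Theorem}

Until the theorem is proved, $k,\ell,n,K$, and $c$ are as in its statement, and
\[
L:=100K,\qquad N:=4L+4 .
\]

\subsection{A system of interval equations}

By a \emph{quadruple} we mean a tuple $\sigma=(t_1,t_2,t_3,t_4)$ of integers with $0\le t_1<t_2\le t_3<t_4\le N$. Its \emph{span} is the interval $[t_1,t_4]$. The \emph{defect} of a vector $d=(d_0,\dots,d_N)$ at $\sigma$ is
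\[
\sigma(d):=(d_{t_2}-d_{t_1})-(d_{t_4}-d_{t_3}).
\]
For a string $\beta=(\beta_0,\dots,\beta_{L-1})\in\{0,1\}^L$, let $S(\beta)$ consist of the following $4L+3$ quadruples:
\[
\begin{array}{lll}
A_i:=&(4i,\,4i+1,\,4i+1,\,4i+2) & (0\le i\le L),\\
B_i:=&(4i,\,4i+1,\,4i+2,\,4i+3) & (0\le i\le L),\\
C_i:=&(4i,\,4i+4,\,4i+4,\,4i+8) & (0\le i< L),\\
D_i:=&(4i,\,4i+3,\,4i+4,\,4i+5) & (0\le i<L,\ \beta_i=0),\\
D_i:=&(4i+3,\,4i+4,\,4i+4,\,4i+5) & (0\le i<L,\ \beta_i=1),\\
D_L:=&(4L,\,4L+1,\,4L+3,\,4L+4).
\end{array}
\]
Think of the increments $d_t-d_{t-1}$ as arranged in blocks $0,\dots,L$ of four increments each. If all defects vanish, then the first three increments of a block are equal, and all blocks have the same sum. Moreover, the first increment of block $i+1$ equals the sum of the first three increments of block $i$ if $\beta_i=0$, and the fourth one if $\beta_i=1$.

We divide $S(\beta)$ into six \emph{classes}: the $A_i$, the $B_i$, the $C_i$ with even $i$, the $C_i$ with odd $i$, the $D_i$ with even $i$, and the $D_i$ with odd $i$. Within a class, the spans have pairwise disjoint interiors. The \emph{total defect} of $d$ is $\defect(d):=\sum_{\sigma\in S(\beta)}|\sigma(d)|$.

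\begin{Lemma}\label{L:solution}
For every $\beta$ there is a real vector $d^*$ with $d^*_0<d^*_1<\dots<d^*_N$ and $\defect(d^*)=0$.
\end{Lemma}

\begin{proof}
Set $\alpha_L:=1/4$. For $i=L-1,\dots,0$, set $\alpha_i:=\alpha_{i+1}/3$ if $\beta_i=0$ and $\alpha_i:=(1-\alpha_{i+1})/3$ if $\beta_i=1$. By induction, $0<\alpha_i<1/3$ for all $i$. Let $d^*_0:=0$, and let the increments of block $i$ be $\alpha_i,\alpha_i,\alpha_i,1-3\alpha_i$. They are positive, and all defects vanish.
\end{proof}

We call $\beta$ \emph{rigid} if there is no $d\in\mathbb{Z}^{N+1}$ with
\begin{equation}\label{eq:rigid}
\defect(d)\le K\qquad\mbox{and}\qquad 9K\le d_4-d_0\le 2^{25K}.
\end{equation}

\begin{Lemma}\label{L:rigid}
All but at most $2^{75K}$ of the $2^{100K}$ strings $\beta$ are rigid.
\end{Lemma}

\begin{proof}
Suppose that $d\in\mathbb{Z}^{N+1}$ satisfies \eqref{eq:rigid} for $\beta$. We show that $\beta$ can be recovered from two integers and the list of the defects. For $0\le i\le L$, put
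\[
y_i:=d_{4i+1}-d_{4i},\qquad \bar y_i:=d_{4i+3}-d_{4i},\qquad q_i:=d_{4i+4}-d_{4i}.
\]
By the definition of the quadruples,
\begin{equation}\label{eq:rec}
\begin{aligned}
\bar y_i&=3y_i-A_i(d)-B_i(d) &&(i\le L),\\
q_{i+1}&=q_i-C_i(d) &&(i<L),\\
y_{i+1}&=\bar y_i-D_i(d) &&(i<L,\ \beta_i=0),\\
y_{i+1}&=q_i-\bar y_i-D_i(d) &&(i<L,\ \beta_i=1),\\
y_L&=q_L-\bar y_L+D_L(d).
\end{aligned}
\end{equation}
It follows that
\[
\begin{aligned}
|y_{i+1}-3y_i|&\le K &&(\beta_i=0),\\
|y_{i+1}-(q_0-3y_i)|&\le K &&(\beta_i=1),\\
|4y_L-q_0|&\le K,
\end{aligned}
\]
because each of these differences is a signed sum of defects at distinct quadruples.

Let $\alpha_i$ be as in the proof of Lemma~\ref{L:solution}, and set $\varepsilon_i:=|y_i-\alpha_iq_0|$. Then $\varepsilon_L\le K/4$ and $3\varepsilon_i\le\varepsilon_{i+1}+K$ for $i<L$. Hence $\varepsilon_i\le K/2\le q_0/18$ for all $i$. Now $\alpha_i<1/9$ if $\beta_i=0$, while $\alpha_i>2/9$ if $\beta_i=1$. Therefore,
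\begin{equation}\label{eq:decode}
\beta_i=0\quad\Longleftrightarrow\quad y_i<q_0/6\qquad(0\le i<L).
\end{equation}
Assume that we are given $q_0$, $y_0$, and the list of the numbers $A_i(d)$, $B_i(d)$, $C_i(d)$, $D_i(d)$. Once $y_i$ and $q_i$ are known, \eqref{eq:decode} gives $\beta_i$, and then \eqref{eq:rec} gives $y_{i+1}$ and $q_{i+1}$. So these data determine $\beta$.

It remains to count the data. There are at most $2^{25K}$ choices for $q_0$. Since $-q_0/18<y_0<7q_0/18$, each of them leaves at most $q_0\le 2^{25K}$ choices for $y_0$. The list of defects is a vector $\eta\in\mathbb{Z}^{4L+3}$ with $\|\eta\|_1\le K$. As $4L+3\le403K$ and $\log_2(65/63)<0.046$, the number of such vectors is at most
\[
\sum_{\eta\in\mathbb{Z}^{4L+3}}64^{K-\|\eta\|_1}=64^K\Bigl(\frac{65}{63}\Bigr)^{4L+3}\le 2^{25K}.
\]
The product of the three bounds is $2^{75K}$.
\end{proof}

\subsection{The matroids}

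From now on, $\beta$ is a fixed rigid string. We define a graph with edge set $E$ and assign a \emph{level} $\lambda(e)\in\{0,\dots,N\}$ to each edge $e$. The graph has three kinds of connected components.
\begin{enumerate}
\item[(1)] For each $\sigma=(t_1,t_2,t_3,t_4)\in S(\beta)$ there is a copy of $K_4$ with nodes $1,2,3,4$. Its edges and their levels are
\[
\begin{array}{l|cccccc}
\mbox{edge} & a & e_1 & e_2 & e_3 & e_4 & b\\ \hline
\mbox{end nodes} & 12 & 13 & 23 & 14 & 24 & 34\\
\mbox{level} & t_1 & t_1 & t_2 & t_3 & t_4 & t_4
\end{array}
\]
We suppress $\sigma$ in the names of the edges.
\item[(2)] For each $t\in\{1,\dots,N\}$ there are two pairs of parallel edges, $\{f_t^-,f_t^+\}$ and $\{g_t^-,g_t^+\}$. The edges $f_t^-,g_t^-$ have level $t-1$, and $f_t^+,g_t^+$ have level $t$.
\item[(3)] The other components are single edges. They form three sets $Y$, $Z$, and $W$, where $|Y|=k-(20L+17)$, $|Z|=\ell-k$, and $W$ brings the number of edges up to $n$. Two edges $z_1,z_2\in Z$ have level $0$. All other edges of $Y\cup Z\cup W$ have level $N$.
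\end{enumerate}
Let $M_1$ be the graphic matroid of this graph, and set $E':=E\setminus(Z\cup W)$. The components in (1) and (2) have total rank $3(4L+3)+2N=20L+17\le k$ and twice as many edges. Hence $E'$ has rank $k$ and $|E'\cup Z|\le k+\ell\le n$, so the sizes required in (3) are possible.

We single out two bases $I_0$ and $J_0$ of $E'$. Both contain $Y$ and all edges $f_t^+$ and $g_t^-$. From each $K_4$, the set $I_0$ takes $\{a,e_2,e_4\}$ and the set $J_0$ takes $\{e_1,e_2,b\}$. Both triples have the levels $t_1,t_2,t_4$. Thus, with $E_t:=\{e\in E:\lambda(e)=t\}$,
\[
\nu_t:=|I_0\cap E_t|=|J_0\cap E_t|\ge1\qquad(0\le t\le N).
\]
Let $M_2$ be the partition matroid in which $X$ is independent if and only if
\begin{equation}\label{eq:M2}
|X\cap E_0|\le\nu_0+1\qquad\mbox{and}\qquad |X\cap E_t|\le\nu_t\quad(0<t<N).
\end{equation}
The class $E_N$ is not restricted.

Next, we list some \emph{exchanges} $e\to e'$, each of which replaces the edge $e$ by the edge $e'$. The \emph{interval} of an exchange has the levels of the two edges as its end points.
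\[
\begin{array}{l|ll|ll}
 & \mbox{down exchange} & \mbox{interval} & \mbox{up exchange} & \mbox{interval}\\ \hline
\mbox{short} & f_t^+\to f_t^- & [t-1,t] & g_t^-\to g_t^+ & [t-1,t]\\
\mbox{long} & e_2\to e_1\ \mbox{(type 1)} & [t_1,t_2] & e_1\to e_3\ \mbox{(type 3)} & [t_1,t_3]\\
\mbox{long} & e_4\to e_3\ \mbox{(type 2)} & [t_3,t_4] & e_2\to e_4\ \mbox{(type 4)} & [t_2,t_4]
\end{array}
\]
A \emph{down path} is a set of down exchanges whose intervals cover $[0,N]$ and have pairwise disjoint interiors. An \emph{up path} is defined in the same way. A \emph{small set} arises from $I_0$ by performing the exchanges of a down path. A \emph{large set} arises from $J_0\cup Z$ by performing the exchanges of an up path.

\begin{Lemma}\label{L:feasible}
Small sets are feasible and have cardinality $k$. Large sets are feasible and have cardinality $\ell$. Each of these sets contains a basis of $E'$ in $M_1$, avoids $W$, and satisfies \eqref{eq:M2} with equality.
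\end{Lemma}

\begin{proof}
In each $K_4$, a small set consists of $a$, one of $e_1,e_2$, and one of $e_3,e_4$. A large set consists of $b$, one of $e_1,e_3$, and one of $e_2,e_4$. All these triples are spanning trees. Each parallel pair contributes exactly one edge. This proves the statements on $M_1$, $W$, and the cardinalities.

Along a down path, the changes at the inner levels cancel. The net effect is to move one element from level $N$ to level $0$, so a small set satisfies \eqref{eq:M2} with equality. An up path moves one element from level $0$ to level $N$. Counting $z_1$ and $z_2$, a large set therefore has $\nu_0-1+2$ elements of level $0$, and it has $\nu_t$ elements of level $t$ for $0<t<N$.
\end{proof}

A \emph{family} consists of the long exchanges of one type that belong to the quadruples of one class. The $24$ families partition the long exchanges, and the intervals within a family have pairwise disjoint interiors. Hence every subset $T$ of a family $\cF$ can be completed in a unique way to a path by short exchanges. We use down exchanges for the types $1,2$ and up exchanges for the types $3,4$. Denote the resulting small or large set by $X(\cF,T)$, and define
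\[
x^{\cF}:=2^{-|\cF|}\sum_{T\subseteq\cF}\chi^{X(\cF,T)},\qquad x^0:=\frac1{24}\sum_{\cF}x^{\cF}\ \in P^c .
\]
Finally, let $v:=\chi^{\{e_2\}}-\chi^{\{e_3\}}$, where $e_2$ and $e_3$ are taken from the $K_4$ of the quadruple $C_0=(0,4,4,8)$. Note that these two edges have the same level.

\begin{Lemma}\label{L:outside}
For every $\varepsilon>0$, the point $x^0+\varepsilon v$ does not belong to $P^c$.
\end{Lemma}

\begin{proof}
Let $\Phi$ be the face of $P^c$ given by
\begin{equation}\label{eq:face}
x(E')=k,\quad x(W)=0,\quad x(E_0)=\nu_0+1,\quad x(E_t)=\nu_t\quad(0<t<N).
\end{equation}
By Lemma~\ref{L:feasible}, $x^0\in\Phi$. The point $x^0+\varepsilon v$ satisfies \eqref{eq:face} as well. So it suffices to find an inequality that is valid for $\Phi$ and violated by $x^0+\varepsilon v$.

Take $d^*$ from Lemma~\ref{L:solution}. We define weights $w\in\mathbb{R}^E$ and set $w'_e:=w_e+d^*_{\lambda(e)}$. On $Y\cup Z\cup W$, let $w$ be zero. For a quadruple of $S(\beta)$, put $\tau:=d^*_{t_3}-d^*_{t_1}=d^*_{t_4}-d^*_{t_2}>0$. The remaining weights are
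\[
\begin{array}{c|cccccc|cc|cc}
 & a & e_1 & e_2 & e_3 & e_4 & b & f_t^- & f_t^+ & g_t^- & g_t^+\\ \hline
w & \tau & \tau & \tau & 0 & 0 & 0 & 0 & 0 & -d^*_{t-1} & -d^*_t\\
w' & d^*_{t_3} & d^*_{t_3} & d^*_{t_4} & d^*_{t_3} & d^*_{t_4} & d^*_{t_4} & d^*_{t-1} & d^*_t & 0 & 0
\end{array}
\]
A small set contains two edges of each triangle $\{a,e_1,e_2\}$ and all edges $g_t^-$. Since $d^*$ is increasing, it is a basis of $E'$ of maximum $w$-weight. Call this weight $\mu$. A large set $J$ contains two edges of each triangle $\{b,e_2,e_4\}$ and all edges $f_t^+$. Hence $J\setminus Z$ is a basis of $E'$ of maximum $w'$-weight.

Let $X$ be any feasible set with $\chi^X\in\Phi$. Then $X\setminus Z$ is a basis of $E'$, and $|X|=k+|X\cap Z|$. As $|Z|=\ell-k$ and no member of $c$ lies strictly between $k$ and $\ell$, there are only two cases.
\begin{enumerate}
\item[(a)] $X\cap Z=\emptyset$. Then $w(X)\le\mu$, with equality for the small sets.
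\item[(b)] $Z\subseteq X$. By \eqref{eq:face}, the set $X\setminus Z$ has $\nu_0-1$ elements of level $0$, $\nu_t$ elements of level $t$ for $0<t<N$, and thus $\nu_N+1$ elements of level $N$. So $w'(X\setminus Z)-w(X)$ is the same for all such $X$. Consequently, the large sets have a common $w$-weight $\mu'$, and $w(X)\le\mu'$.
\end{enumerate}
Therefore, $wx+(\mu-\mu')x_{z_1}\le\mu$ is valid for $\Phi$ and holds with equality at $x^0$. Since $v_{z_1}=0$ and $wv=d^*_4-d^*_0>0$, it is violated by $x^0+\varepsilon v$.
\end{proof}

\subsection{Chv\'atal rank}

For $u\in\mathbb{R}^E$, set
\[
h(u):=\max\{ux : x\in P^c\}-ux^0\ \ge0 .
\]
An integer vector $u$ with small $h(u)$ gives an integer vector with small total defect.

\begin{Lemma}\label{L:defect}
For every $u\in\mathbb{Z}^E$ there is a vector $d\in\mathbb{Z}^{N+1}$ with
\[
\defect(d)\le48\,h(u)\qquad\mbox{and}\qquad|d_4-d_0-uv|\le48\,h(u).
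\]
\end{Lemma}

\begin{proof}
For $0\le t\le N$, put
\[
\pi_t:=\sum_{s=1}^t(u_{f_s^-}-u_{f_s^+}),\qquad \pi'_t:=\sum_{s=1}^t(u_{g_s^+}-u_{g_s^-}),\qquad d_t:=-\pi_t-\pi'_t .
\]
The \emph{excess} of a long exchange is the change of the $u$-weight when this exchange is used in place of the short exchanges that cover its interval. For a quadruple $\sigma$, the excesses of the four types are
\begin{align*}
\rho_1&=u_{e_1}-u_{e_2}-(\pi_{t_2}-\pi_{t_1}), & \rho_3&=u_{e_3}-u_{e_1}-(\pi'_{t_3}-\pi'_{t_1}),\\
\rho_2&=u_{e_3}-u_{e_4}-(\pi_{t_4}-\pi_{t_3}), & \rho_4&=u_{e_4}-u_{e_2}-(\pi'_{t_4}-\pi'_{t_2}).
\end{align*}
Thus $\rho_1+\rho_3-\rho_2-\rho_4=\sigma(d)$. For $\sigma=C_0$ we have, in addition, $\rho_1+\rho_3=d_4-d_0-uv$. Let $\rho$ be the sum of the absolute values of the excesses of all long exchanges. Then $\defect(d)\le\rho$ and $|d_4-d_0-uv|\le\rho$.

It remains to show that $\rho\le48\,h(u)$. For a family $\cF$ and $T\subseteq\cF$, the weight $u(X(\cF,T))$ equals $u(X(\cF,\emptyset))$ plus the sum of the excesses in $T$. In the average $ux^{\cF}$, every excess of $\cF$ is counted with the factor $1/2$. Let $T$ be the set of exchanges in $\cF$ with positive excess. Then
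\[
\max\{ux:x\in P^c\}-ux^{\cF}\ \ge\ u(X(\cF,T))-ux^{\cF}\ =\ \rho_{\cF}/2,
\]
where $\rho_{\cF}$ is the sum of the absolute values of the excesses in $\cF$. Averaging over the $24$ families gives $h(u)\ge\rho/48$.
\end{proof}

Set $H:=K/48>1$, and for $\theta>0$ define
\[
x[\theta]:=x^0+\frac{H}{\theta}\,v .
\]

\begin{Lemma}\label{L:short}
Let $20K\le\theta\le2^{24K}$, and let $u\in\mathbb{Z}^E$ with $uv\le\theta$. Then $ux[\theta]\le\max\{ux:x\in P^c\}$.
\end{Lemma}

\begin{proof}
We have to show that $h(u)\ge H\,uv/\theta$. This is clear if $uv\le0$. Otherwise, the integer $j:=\lfloor\theta/(uv)\rfloor$ is positive, and
\[
10K\le\theta/2\le j\,uv\le\theta\le2^{24K}.
\]
Assume that $h(ju)\le H$. Lemma~\ref{L:defect}, applied to $ju$, gives an integer vector $d$ with $\defect(d)\le K$ and $9K\le d_4-d_0\le2^{24K}+K\le2^{25K}$. This contradicts the rigidity of $\beta$. Hence $h(u)=h(ju)/j>H/j\ge H\,uv/\theta$.
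\end{proof}

The next lemma is the argument of \cite[Lemma 3]{RS}, adapted to our ray.

\begin{Lemma}\label{L:round}
Let $20K\le\theta\le2^{24K}$, and set $\theta':=\theta H/(H-1)$. If a polytope $R$ contains $P^c$ and $x[\theta]$, then $R'$ contains $P^c$ and $x[\theta']$.
\end{Lemma}

\begin{proof}
Let $ux\le\delta$ be valid for $R$, where $u\in\mathbb{Z}^E$. As $P^c$ is integral, $ux\le\lfloor\delta\rfloor$ is valid for $P^c$. Observe that $x[\theta']=x[\theta]-v/\theta$. If $uv>\theta$, then $ux[\theta']<\delta-1<\lfloor\delta\rfloor$. If $uv\le\theta$, then $ux[\theta]\le\lfloor\delta\rfloor$ by Lemma~\ref{L:short}. The same inequality holds for $x^0\in P^c$, and $x[\theta']$ lies on the segment between $x^0$ and $x[\theta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
A rigid string exists by Lemma~\ref{L:rigid}, and the matroids built from it depend on $c$ only through $k$ and $\ell$. Let $R$ be a formulation of $P^c$ with coefficients at most $2^{11K}$, and set
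\[
\theta_t:=2^{12K}\Bigl(\frac{H}{H-1}\Bigr)^t\qquad(t=0,1,2,\dots).
\]
Each defining inequality $ux\le\delta$ of $R$ is valid for $P^c$ and has $uv\le2\cdot2^{11K}\le\theta_0$. So $x[\theta_0]\in R$ by Lemma~\ref{L:short}. For $0\le t\le8K(H-1)$ we have
\[
20K\le\theta_t\le2^{12K}\exp\Bigl(\frac{t}{H-1}\Bigr)\le2^{12K}\exp(8K)\le2^{24K}.
\]
By Lemma~\ref{L:round} and induction, $x[\theta_t]\in R^{(t)}$ for all these $t$. On the other hand, $x[\theta_t]\notin P^c$ by Lemma~\ref{L:outside}. Thus the Chv\'atal rank of $R$ exceeds $8K(H-1)=K(K-48)/6$.
\end{proof}

\begin{Corollary}\label{C:single}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $c$ consist of all integers from $0$ to $n$ except $\lfloor n/2\rfloor$. Then there are a graphic matroid and a partition matroid on $n$ elements for which
\begin{enumerate}
\item[(a)] $R^c$ has Chv\'atal rank at least $\gamma n^2$;
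\item[(b)] this remains true if $R^c$ is intersected with any set of inequalities $ux\le\delta$ that are valid for $P^c$ and have $u\in\mathbb{Z}^E$, $\|u\|_\infty\le2^{\gamma n}$, and rational $\delta$;
\item[(c)] every description of $P^c$ by inequalities with integer coefficients has a coefficient of absolute value greater than $2^{\gamma n}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{T:main} with $k=\lfloor n/2\rfloor-1$ and $\ell=k+2$, so that $K=\Theta(n)$. For this sequence $c$, all coefficients on the left hand sides of \eqref{eq:MS} lie in $\{0,\pm1\}$. This gives (a) and (b). Statement (c) holds because $P^c$ is itself a formulation and has rank $0$.
\end{proof}

The same proof applies to the sequence of all even numbers up to $n$, or of all odd numbers, with the largest $k\le n/2-1$ of the right parity. By Del Pia's theorem~\cite{DelPia}, every polytope in $[0,1]^n$ has Chv\'atal rank $O(n^2)$. Hence the largest rank of $R^c$ on $n$ elements is $\Theta(n^2)$.

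\subsection{An upper bound on the coefficients}

We now show that the threshold $2^{\gamma n}$ in Corollary~\ref{C:single} can be improved only in the value of $\gamma$. For a nonempty polytope $G$, let $\lin G$ be the linear space spanned by the differences of its points.

\begin{Theorem}\label{T:upper}
For any two matroids on $n$ elements and any cardinality sequence $c$, the polytope $P^c$ has coefficients at most $3^n$.
\end{Theorem}

\begin{proof}
We may assume that $P^c\ne\emptyset$. Let $P$ be the intersection of the two ordinary matroid polytopes, and set $Q_j:=\{x\in P:x(E)=j\}$. By the matroid intersection theorem, applied to the $j$-truncations, $Q_j$ is the convex hull of the common independent sets of cardinality $j$.

Let $G$ be a nonempty face of $Q_j$. For each matroid, the rank inequalities that are tight on $G$ can be uncrossed to a chain. So $\lin G$ is the kernel of a matrix whose rows are the incidence vectors of two chains, of $E$, and of some singletons. This is the incidence matrix of a union of two laminar families, and it is totally unimodular (see \cite{Edmonds} and \cite[Chapter 41]{Schrijver}). By pivoting, we see that $\lin G$ is spanned by the columns of a totally unimodular matrix.

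Now let $\Phi=\{x\in P^c:wx=w_0\}$ be a nonempty face of $P^c$, possibly $P^c$ itself. For each member $j$ of $c$, the set $G_j:=\{x\in Q_j:wx=w_0\}$ is a face of $Q_j$, and $\Phi$ is the convex hull of these faces. We claim that
\begin{equation}\label{eq:lin}
\lin\Phi=\lin G_i+\lin G_j+\mathbb{R}z
\end{equation}
for some members $i,j$ of $c$, not necessarily distinct, and some $z\in\{0,\pm1\}^E$.
\begin{enumerate}
\item[(a)] At most two of the faces are nonempty, say $G_i$ and $G_j$. Take as $z$ the difference of a vertex of $G_i$ and a vertex of $G_j$.
\item[(b)] $G_i$, $G_j$, and $G_{j'}$ are nonempty for some $i<j<j'$. The polytope $\Psi:=\{x\in P:wx=w_0\}$ contains $\Phi$ and has points strictly on both sides of the hyperplane $x(E)=j$. Its intersection $G_j$ with this hyperplane therefore has dimension $\dim\Psi-1$. With $z$ as in (a), we obtain $\lin\Phi\subseteq\lin\Psi=\lin G_j+\mathbb{R}z\subseteq\lin\Phi$, which implies \eqref{eq:lin}.
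\end{enumerate}

By \eqref{eq:lin}, $\lin\Phi$ is spanned by the columns of a matrix that consists of three totally unimodular column blocks. Laplace expansion along the blocks writes each subdeterminant as a sum of at most $3^n$ terms from $\{0,\pm1\}$. By Cramer's rule, the orthogonal complement of $\lin\Phi$ has a basis of integer vectors with entries of absolute value at most $3^n$.

For $\Phi=P^c$, such a basis gives equations for the affine hull of $P^c$. For a facet $\Phi$, one of the basis vectors is not orthogonal to $\lin P^c$, and this vector or its negative is the left hand side of a valid inequality that defines $\Phi$. These equations and inequalities describe $P^c$.
\end{proof}

\section{Concluding remarks}

The description of the cardinality constrained matroid polytope does not extend to two matroids by inequalities with subexponential coefficients followed by $o(n^2)$ rounds of Chv\'atal--Gomory cuts. This is already so when one cardinality is forbidden, one matroid is graphic with components of at most six edges, and the other is a partition matroid.

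Some conditions on $c$ are necessary. If $c$ consists of consecutive integers, then, in the notation of the last proof, $R^c=\{x\in P:c_1\le x(E)\le c_m\}$. Every vertex of this polytope is a vertex of $P$, $Q_{c_1}$, or $Q_{c_m}$, so $R^c=P^c$. The position of the gap matters as well. For $c=(0,\ell)$, every nonzero $x\in R^c$ satisfies $x(E)\le\ell$ and $\ell x/x(E)\in Q_\ell$, and again $R^c=P^c$.

The obstruction concerns the original variables only. In Corollary~\ref{C:single}, $P^c$ is the convex hull of two polytopes with $O(n)$ inequalities each, namely the parts of $P$ with $x(E)\le k$ and with $x(E)\ge k+2$. The construction of Balas~\cite{Balas} therefore gives an extended formulation of size $O(n)$.

Two questions remain. A random string is rigid with probability at least $1-2^{-25K}$, but we do not know how to construct a rigid string deterministically in polynomial time. Moreover, our construction depends on $K_4$. We have not determined the largest Chv\'atal rank of $R^c$ for two partition matroids, which includes the bipartite matchings studied in~\cite{FM}.

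\end{document}
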